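# Global exponential stability of proximal augmented Lagrangian dynamics: A short proof via a change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Jovanović showed that a specific quadratic Lyapunov function certifies global exponential stability of the primal-dual gradient flow of the proximal augmented Lagrangian once the penalty parameter exceeds an explicit threshold. We give a short proof of their theorem, with the same Lyapunov function and the same threshold. A linear change of variables removes the proximal operator from the primal equation and makes the Lyapunov function diagonal. One scalar identity and two completions of squares then finish the argument, with no matrix inequalities and no multipliers to tune. The same variables recover their convergence rate estimate and, with a different Lyapunov function, give stability for every positive penalty parameter.

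## I. Introduction

Primal-dual gradient flows solve constrained optimization problems by descending a Lagrangian in the primal variable while ascending it in the multiplier. They originate with Arrow, Hurwicz, and Uzawa [1] and are a standard tool in network optimization [2]. Dhingra, Khong, and Jovanović [3] adapted them to nonsmooth composite problems through the proximal augmented Lagrangian, which depends on a parameter $\mu>0$.

Several routes to exponential stability are available. The proof in [3] covers sufficiently large $\mu$ and combines integral quadratic constraints (IQCs) with the KYP lemma. Qu and Li [4] treated affine constraints using a quadratic Lyapunov function with a primal-dual cross term. Ding and Jovanović [5] found an explicit quadratic Lyapunov function for the general composite problem. They verified it by forming a block matrix inequality from time-domain IQCs, taking a Schur complement, and selecting two multipliers.

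Later, Davydov et al. [6] proved contractivity for a wider range of parameters than [3], with a rate determined by a nonlinear program. A lifted multi-block flow is studied in [7]. For affine inequality constraints, recent analyses use common Lyapunov matrices [8] and contraction metrics [9]. These works employ other certificates, and stability alone does not imply that the function in [5] decreases; see Section IV.

In this note, we prove the main theorem of [5] directly. The key observation is that the derivative of $x+T^Ty/\mu$ along the flow does not involve the nonsmooth part of the problem. Variables of this form were used by Chen and Wei [10] and by You, Liu, and Mallada [11] to design and analyze modified primal-dual flows, and the treatment of the gradient cross term in [10] is close to our estimate (10a). Here, the flow is left unchanged. The Lyapunov function and the threshold are due to [5]; our contribution is the proof.

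Section II describes the problem and the dynamics. Section III contains the proof and two consequences. Section IV gives an example that explains the need for a threshold, and Section V concludes.

## II. Problem formulation and background

Given $T\in\mathbb R^{m\times n}$, we study the problem

$$
\underset{x,\,z}{\text{minimize}}\;\; f(x)+g(z)\qquad\text{subject to}\;\; Tx-z=0. \tag{1}
$$

**Assumption 1.** The function $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz, where $0<m_f\le L_f$. The function $g$ is convex, proper, and lower semicontinuous.

**Assumption 2.** The rows of $T$ are linearly independent.

We set $\ell:=L_f-m_f$ and denote the extreme singular values of $T$ by $\sigma_{\max}\ge\sigma_{\min}>0$. Reference [5] also assumes that (1) is feasible with a finite minimum. As shown below, this is automatic.

### A. Proximal augmented Lagrangian

Let $\mathbf{prox}_{\mu g}(v)$ and $M_{\mu g}(v)$ be the minimizer and the minimum of $g(z)+\frac1{2\mu}\|z-v\|^2$ over $z$. We recall from [12] that $\nabla M_{\mu g}(v)=(v-\mathbf{prox}_{\mu g}(v))/\mu$ and that

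$$
z=\mathbf{prox}_{\mu g}(v)\iff (v-z)/\mu\in\partial g(z). \tag{2}
$$

The proximal augmented Lagrangian of [3] is

$$
\mathcal L_\mu(x;y)=f(x)+M_{\mu g}(Tx+\mu y)-\tfrac{\mu}{2}\|y\|^2 .
$$

### B. Primal-dual gradient flow dynamics

With $z:=\mathbf{prox}_{\mu g}(Tx+\mu y)$, the flow $\dot x=-\nabla_x\mathcal L_\mu$, $\dot y=\nabla_y\mathcal L_\mu$ reads

$$
\dot x=-\nabla f(x)-T^T\big(y+\tfrac1\mu(Tx-z)\big),\qquad \dot y=Tx-z. \tag{3}
$$

The right-hand side is globally Lipschitz, so the solutions $w=(x,y)$ are unique and exist for all time.

An equilibrium also exists. Since $T$ is onto, $f+g\circ T$ is proper, lower semicontinuous, and strongly convex, and thus has a minimizer $\bar x$. Surjectivity of $T$ also ensures that its subdifferential is $\nabla f(x)+T^T\partial g(Tx)$ [13, Theorems 23.8 and 23.9]. Hence $\nabla f(\bar x)+T^T\bar y=0$ for some $\bar y\in\partial g(T\bar x)$. By (2), $\bar z:=\mathbf{prox}_{\mu g}(T\bar x+\mu\bar y)=T\bar x$, and $\bar w=(\bar x,\bar y)$ is an equilibrium of (3).

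Tildes denote deviations from this point, for example $\tilde x:=x-\bar x$, and

$$
u:=\nabla f(x)-\nabla f(\bar x)-m_f\tilde x .
$$

As in [3] and [5], we use two textbook inequalities,

$$
\|u\|^2\le\ell\,\langle u,\tilde x\rangle,\qquad
\|\tilde z\|^2\le\langle\tilde z,\,T\tilde x+\mu\tilde y\rangle. \tag{4}
$$

The first is a rearrangement of [14, Theorem 2.1.12], which states that $d:=\nabla f(x)-\nabla f(\bar x)$ satisfies $(m_f+L_f)\langle d,\tilde x\rangle\ge m_fL_f\|\tilde x\|^2+\|d\|^2$. The second follows from (2) and the monotonicity of $\partial g$.

## III. Global exponential stability via a change of variables

### A. Removing the proximal operator from the primal equation

The first equation in (3) says that $\dot x+T^T\dot y/\mu=-\nabla f(x)-T^Ty$. We therefore introduce

$$
s:=T^T\tilde y/\mu,\qquad p:=\tilde x+s,
$$

and the dynamics become

$$
\dot p=-(m_f\tilde x+\mu s+u),\qquad \dot{\tilde y}=T\tilde x-\tilde z. \tag{5}
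$$

### B. Lyapunov-based analysis

The Lyapunov function of [5] is $V=\tilde w^TP\tilde w$, where $\alpha>0$ and

$$
P=\alpha\begin{bmatrix} I & \frac1\mu T^T\\[2pt] \frac1\mu T & \big(1+\frac{m_f}{\mu}\big)I+\frac1{\mu^2}TT^T\end{bmatrix}.
$$

In the new variables, it is diagonal and visibly positive definite:

$$
V=\alpha\big(\|p\|^2+c\,\|\tilde y\|^2\big),\qquad c:=1+m_f/\mu. \tag{6}
$$

The following is [5, Theorem 2], with the case $L_f=m_f$ included.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that*

$$
\mu>\max\left\{\frac{L_f-m_f}{4},\;\;\frac{\sigma_{\max}^2}{8m_f}\left(1+\sqrt{1+\frac{16m_f^2}{\sigma_{\max}^2}}\right)\right\}. \tag{7}
$$

*Then there is $\rho>0$ such that $\dot V\le-2\rho V$ along every solution of (3). Consequently, with $\kappa_P$ the condition number of $P$,*

$$
\|\tilde w(t)\|\le\sqrt{\kappa_P}\;\mathrm e^{-\rho t}\,\|\tilde w(0)\|,\qquad t\ge0. \tag{8}
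$$

*Proof.* Differentiating (6) along (5) gives

$$
\begin{aligned}
\frac{\dot V}{2\alpha}
&=-\langle\tilde x+s,\;m_f\tilde x+\mu s+u\rangle+c\,\langle\tilde y,\,T\tilde x-\tilde z\rangle\\
&=-m_f\|\tilde x\|^2-\mu\|s\|^2-\langle u,\tilde x+s\rangle-c\,\langle\tilde y,\tilde z\rangle,
\end{aligned} \tag{9}
$$

because $c\langle\tilde y,T\tilde x\rangle=(\mu+m_f)\langle s,\tilde x\rangle$ cancels the cross term. By (4) and completion of squares,

$$
-\langle u,\tilde x+s\rangle\;\le\;-\tfrac1\ell\|u\|^2-\langle u,s\rangle\;\le\;\tfrac{\ell}{4}\|s\|^2, \tag{10a}
$$

$$
-\mu\langle\tilde y,\tilde z\rangle\;\le\;-\|\tilde z\|^2+\langle\tilde z,T\tilde x\rangle\;\le\;\tfrac14\|T\tilde x\|^2. \tag{10b}
$$

(If $\ell=0$, then $u=0$ and both ends of (10a) vanish.) Therefore,

$$
\frac{\dot V}{2\alpha}\le-a\|\tilde x\|^2-b\|s\|^2,\qquad
a:=m_f-\frac{(\mu+m_f)\,\sigma_{\max}^2}{4\mu^2},\qquad b:=\mu-\frac\ell4. \tag{11}
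$$

Condition (7) says exactly that $b>0$ and $a>0$, since its second entry is the positive root of $4m_f\mu^2-\sigma_{\max}^2(\mu+m_f)$. As $T^T$ is injective, $a\|\tilde x\|^2+b\|s\|^2$ is a positive definite quadratic form in $\tilde w$, so it dominates $\rho V/\alpha$ for some $\rho>0$. Thus $\dot V\le-2\rho V$, and integration gives (8). ∎

**Remark 1.** Inequality (11) is the scalar form of the final matrix condition in [5], and the two squares in (10) do the work of the multipliers selected there. The change of variables makes the feedback representation, the block Lyapunov equation, the matrix inequality, its Schur complement, and the search for multipliers unnecessary. It also explains the matrix $P$: the variable $p$ eliminates $z$ from the primal equation, and $c$ is the only weight that cancels $\langle s,\tilde x\rangle$ in (9).

The proof of the main theorem is now complete. The next two results are by-products. The first makes the rate explicit, and its part (ii) is [5, Proposition 3].

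**Proposition 2.** *Suppose that Assumptions 1 and 2 hold, and let $K:=1+\mu(\mu+m_f)/\sigma_{\min}^2$.*

*(i) Under (7), Theorem 1 holds with $\rho=(1/a+K/b)^{-1}$.*

*(ii) Define*

$$
\rho_0(\mu):=\frac{\sigma_{\min}^2}{2(\mu+m_f+\sigma_{\max}^2/\mu)},\qquad
\beta(\mu):=\frac{(\mu+m_f)\sigma_{\max}^2}{2\mu^2}+2\rho_0(\mu)\Big(1+\frac{4\rho_0(\mu)}{\mu}\Big),
$$

*and $\hat\mu:=\inf\{\mu\ge\sigma_{\max}:\beta(\mu)<2m_f\}$. If $\mu>\max\{\ell,\hat\mu\}$, then (7) is satisfied and Theorem 1 holds with $\rho=\rho_0(\mu)$.*

*Proof.* The argument is given in the Appendix. ∎

### C. Arbitrary values of the penalty parameter

If the Lyapunov function may be changed, no threshold is needed. This conclusion is not new (see [6]), but (5) gives it quickly. We add a large multiple of $\|\tilde w\|^2$ to $\|p\|^2$, a device also used in [4] and [8].

**Proposition 3.** *Under Assumptions 1 and 2, $\bar w$ is globally exponentially stable for every $\mu>0$.*

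*Proof.* Let $d:=\nabla f(x)-\nabla f(\bar x)$ and $r:=T\tilde x-\tilde z$. By (4), $\langle\tilde z,r+\mu\tilde y\rangle\ge0$. The energy calculation from the proof of [3, Theorem 2] then gives

$$
\begin{aligned}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\tilde w\|^2
&=-\langle\tilde x,d\rangle-\langle\tilde z+r,\;\tilde y+r/\mu\rangle+\langle\tilde y,r\rangle\\
&=-\langle\tilde x,d\rangle-\tfrac1\mu\langle\tilde z,r+\mu\tilde y\rangle-\tfrac1\mu\|r\|^2\;\le\;-m_f\|\tilde x\|^2 .
\end{aligned}
$$

By (5), $\dot p=-\mu p+(\mu\tilde x-d)$, where $\|\mu\tilde x-d\|\le(\mu+L_f)\|\tilde x\|$. With $k:=(\mu+L_f)^2/\mu$, Young's inequality yields

$$
\tfrac{\mathrm d}{\mathrm dt}\|p\|^2\le-\mu\|p\|^2+k\|\tilde x\|^2 .
$$

Hence $W:=\|p\|^2+(k/m_f)\|\tilde w\|^2$ satisfies $\dot W\le-(\mu\|p\|^2+k\|\tilde x\|^2)$. Both $W$ and $\mu\|p\|^2+k\|\tilde x\|^2$ are positive definite quadratic forms in $\tilde w$, which proves the claim. ∎

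## IV. An example

For the particular function $V$, some threshold is unavoidable. Let $f(x)=\frac12(L_fx_1^2+m_fx_2^2)$, let $T=[\,1\;\;0\,]$, and let $g$ be the indicator function of $\{0\}$. Then $\bar w=0$ and $z=0$. At points with $x_2=0$, identity (9) becomes

$$
\frac{\dot V}{2\alpha}=-\Big(L_fx_1^2+\frac{\ell}{\mu}\,x_1y+\frac1\mu\,y^2\Big).
$$

This expression takes positive values whenever $\mu<\ell^2/(4L_f)=(1-m_f/L_f)\,\ell/4$, although the flow is exponentially stable by Proposition 3. Theorem 1 therefore says more than stability, and the first entry of (7) is asymptotically tight as $L_f/m_f\to\infty$.

## V. Concluding remarks

In the variables $(x+T^Ty/\mu,\;y)$, the gradient of $f$ enters one equation, the proximal operator of $g$ enters the other, and the Lyapunov function of Ding and Jovanović is diagonal. Each nonlinearity then costs one completed square, and each square produces one entry of their threshold. The arguments use only differences of solutions, so $\bar w$ may be replaced by any second trajectory. They therefore also show that (3) is contracting, in the norm $\sqrt V$ under (7) and in the norm $\sqrt W$ for every $\mu>0$.

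## Appendix

### A. Proof of Proposition 2

For any $\tau>0$, we have $\|p\|^2\le(1+\tau)\|\tilde x\|^2+(1+1/\tau)\|s\|^2$. Since $\|\tilde y\|\le\mu\|s\|/\sigma_{\min}$, it follows from (6) that

$$
V/\alpha\le(1+\tau)\|\tilde x\|^2+(K+1/\tau)\|s\|^2 .
$$

By (11), $\dot V\le-2\rho V$ holds for any $\rho>0$ that satisfies

$$
\rho\,(1+\tau)\le a\qquad\text{and}\qquad\rho\,(K+1/\tau)\le b. \tag{12}
$$

(i) Take $\tau=a/b$ and $\rho=ab/(b+Ka)$. The second condition in (12) holds with equality, and the first holds because $K\ge1$.

(ii) On $[\sigma_{\max},\infty)$, the function $\rho_0$ decreases to zero, and hence so does $\beta$. Thus $\hat\mu$ is finite, and $\mu>\hat\mu$ implies $\beta(\mu)<2m_f$. With $\tau=4\rho_0/\mu$, this inequality reads $\rho_0(1+\tau)<a$. Moreover,

$$
\rho_0\Big(K+\frac1\tau\Big)=\frac\mu2\cdot\frac{\mu(\mu+m_f)+\sigma_{\min}^2}{\mu(\mu+m_f)+\sigma_{\max}^2}+\frac\mu4\;\le\;\frac{3\mu}4\;\le\; b,
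$$

where the last step uses $\mu>\ell$. Hence $a,b>0$, which is (7), and (12) holds with $\rho=\rho_0$. ∎
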